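\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\top}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bz}{\mathbf{z}^*}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Bias}{Bias}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\argmin}{arg\,min}
\allowdisplaybreaks

\title{Random-Walk Collisions Determine How Much Hessian Noise\\ Decentralized Hypergradient Estimation Tolerates}
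\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Hessian-Inverse-Gradient-Product (HIGP) oracle of Chen, Huang, Ma and Balasubramanian estimates hypergradients over a network by running gradient tracking with sampled Hessians. The sampling error multiplies the iterate, so the variance can diverge while the mean converges. We determine how much Hessian noise the oracle tolerates. On every network with a positive semidefinite mixing matrix, for any noise levels of the agents and arbitrary heterogeneous Hessians, the threshold is given up to an absolute constant by the top eigenvalue of a matrix that counts collisions of two independent random walks. On lazy vertex-transitive networks with equal noise levels we find the threshold exactly, and heterogeneity does not lower it. We deduce matching upper and lower bounds on the best linear rate of the oracle. We also show that a variant with half the communication tolerates the same noise and has a better dependence on the spectral gap.
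\end{abstract}

\section{Introduction}
In decentralized stochastic bilevel optimization (DSBO), $n$ agents cooperate over a network to solve
\begin{equation}\label{eq:dsbo}
\min_{x\in\R^p}\ \frac1n\sum_{i=1}^n f_i(x,y^*(x)),\qquad y^*(x)=\argmin_{y\in\R^q}\frac1n\sum_{i=1}^n g_i(x,y).
\end{equation}
The hypergradient is the average of $\nabla_xf_i-\nabla^2_{xy}g_i\,z^*$ at $(x,y^*(x))$, where
\begin{equation}\label{eq:system}
z^*=\Big(\sum_{i=1}^n H_i\Big)^{-1}\sum_{i=1}^n b_i,\qquad H_i=\nabla_y^2g_i,\quad b_i=\nabla_yf_i .
\end{equation}
\citet{chen2023} proposed the HIGP oracle for \eqref{eq:system}. In each iteration an agent computes one stochastic Hessian-vector product and sends two vectors to its neighbors. Their outer loop uses a moving average, so it needs only a small bias and a bounded second moment from the oracle. A constant stepsize $\gamma$ therefore suffices, and the bias decays geometrically.

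The bias does not depend on the noise. The second moment does, because an error in a sampled Hessian perturbs the local iterate, which then multiplies the next error. An isolated agent with curvature $\mu$ and Hessian variance $\sigma^2$ needs $\gamma\sigma^2\lesssim\mu$. A server that averages $n$ samples needs only $\gamma\sigma^2\lesssim n\mu$. The analysis of \citet{chen2023} asks for $\gamma\sigma^2\lesssim\nu^2\mu$, where $\nu$ is the spectral gap (see Appendix~\ref{sec:discussion}). This is stricter than the condition for an agent working alone. We therefore ask: \emph{how much Hessian noise can the HIGP oracle tolerate, and which property of the network decides it?}

\subsection{Our contributions}
\begin{itemize}
\item We define a collision number $\Gamma(a)$ from the mixing matrix and the noise levels $\sigma_1,\dots,\sigma_n$. The second moment is bounded on all instances if $\gamma^2\Gamma(\gamma\mu)\le1/16$, and unbounded on some instance if $\gamma^2\Gamma(\gamma\mu)\ge64$ (Theorem~\ref{thm:threshold}). The Hessians need not be similar or commute. On lazy vertex-transitive networks with equal noise levels we give a necessary and sufficient condition in closed form (Theorem~\ref{thm:exact}).

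\item With the best stable stepsize, the bias shrinks by a constant factor every
\[
\Theta\Big(\kappa+\frac{\sqrt\kappa}{\nu}+\frac{\bar\sigma^2}{n\mu^2}+\frac{\sqrt{\Gamma(\nu)}}{\mu}\Big)
\]
iterations, asymptotically and in the worst case (Theorem~\ref{thm:rate}). Here $\kappa$ is the condition number and $\bar\sigma^2$ is the average Hessian variance. Both bounds hold on each individual network. The third term is the noise cost of a central server, and the fourth is the additional noise cost of the network.

\item Replacing gradient tracking by EXTRA keeps the noise guarantee, halves the communication, and improves $\sqrt\kappa/\nu$ to $\sqrt{\kappa/\nu}$ (Theorem~\ref{thm:extra}).
\end{itemize}

\subsection{Related work}
\textbf{Decentralized bilevel optimization.} The first methods for \eqref{eq:dsbo} exchanged matrices \citep{chen2022,yang2022}, which HIGP avoids. Later single-loop methods attain linear speedup with explicit transient times \citep{kong2024,zhu2024}. Their stepsizes decrease with the horizon, and their stepsize restrictions are sufficient conditions stated through the spectral gap.

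\textbf{Gradient tracking.} Gradient tracking \citep{nedic2017,qu2018} converges linearly without noise. For its variants, the number of iterations per factor $\log(1/\epsilon)$ was bounded by $O(\kappa+\nu^{-2})$ \citep{alghunaim2021,xu2021} and by $\tilde O(\kappa/\nu)$ \citep{koloskova2021}. \citet{tian2026} determine exact worst-case noise-free rates, so we claim no novelty for the noise-free case of Theorem~\ref{thm:rate}. For EXTRA \citep{shi2015}, the best bound we know of is $O(\kappa+\nu^{-1})$ \citep{li2020}. The stochastic theorems of \citet{pu2021} and \citet{koloskova2021} assume a gradient variance that is bounded uniformly in the iterate, which excludes HIGP. \citet{alghunaim2026} study the spectral dependence of the error terms of stochastic gradient tracking.

\textbf{Multiplicative noise.} The closest work is \citet{vogels2023}. They compute the exact rate of decentralized SGD on an isotropic random quadratic shared by all agents, on regular networks, through an effective number of neighbors. For general convex objectives they give sufficient conditions. Our formula \eqref{eq:exact} is the analogue of their expression. Our thresholds concern a bias-corrected method, and they are sharp over all heterogeneous Hessians and, up to a constant, on irregular networks with unequal noise. \citet{mulayoff2024} give the exact threshold for single-agent SGD.

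For a given linear system, mean-square stability is known to be decided by the spectral radius of a loop-gain operator \citep{bamieh2020}. Our task is to evaluate its worst case over the Hessians. Expressing a second moment through two random walks is classical for directed polymers and the parabolic Anderson model \citep{bolthausen1989,carmona1994}. We also borrow two standard devices: discarding the antisymmetric part of a generator in a resolvent bound \citep{komorowski2012}, and using a cross term to extract decay from partial damping \citep{villani2009}.

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean and Frobenius norms, and $\|\cdot\|_2$ for the operator norms they induce. The pseudoinverse of $B$ is $B^\dagger$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\lesssim$, $\asymp$ hide such constants. Local vectors are stacked in $\R^{nq}$, where an $n\times n$ matrix acts through its Kronecker product with $I_q$. The $q\times q$ diagonal blocks of $Y\in\R^{nq\times nq}$ are $Y_{ii}$.

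\begin{table}[t]
\centering\small
\caption{Iterations per factor $\log(1/\epsilon)$ for bias $\epsilon$ and bounded second moment in \eqref{eq:system}. Here $\sigma_i=\sigma$ and $\varsigma=\sigma/\mu$. The quantity $\tau_\sigma\lesssim\varsigma^2/n+\sqrt{\Gamma(\nu)}/\mu$ is defined in Theorem~\ref{thm:extra}.}
\medskip
\begin{tabular}{llcl}
\toprule
Analysis & Method & Hessian noise & Iterations\\
\midrule
\citet{xu2021} & gradient tracking & no & $O(\kappa+\nu^{-2})$\\
\citet{tian2026} & gradient tracking & no & exact noise-free rate\\
\citet{li2020} & EXTRA & no & $O(\kappa+\nu^{-1})$\\
\citet{chen2023} & HIGP & yes & $(\kappa+\varsigma)(1+\varsigma)\nu^{-2}$ or more\\
Theorem~\ref{thm:rate} & HIGP & yes & $\Theta(\kappa+\sqrt\kappa/\nu+\varsigma^2/n+\sqrt{\Gamma(\nu)}/\mu)$\\
Theorem~\ref{thm:extra} & EXTRA & yes & $O(\kappa+\sqrt{\kappa/\nu}+\tau_\sigma)$\\
\bottomrule
\end{tabular}
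\end{table}

\section{Preliminaries}
The following assumptions are in force throughout. They describe one call of the oracle, conditionally on the outer iterates.

\begin{assumption}[Curvature]\label{as:curv}
Each $H_i\in\R^{q\times q}$ is symmetric with $\mu I\preceq H_i\preceq LI$, and $\|b_i\|\le\ell$. Here $\mu,\ell>0$, and we put $\kappa=L/\mu$.
\end{assumption}

\begin{assumption}[Network]\label{as:W}
We have $n\ge2$. The mixing matrix $W$ is symmetric and doubly stochastic, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n\ge0$.
\end{assumption}

We put $\Lambda=I-W$, $\nu_j=1-\lambda_j$ and $\nu=\nu_2$. \citet{chen2023} do not require $\lambda_n\ge0$. It can always be arranged by passing to $(I+W)/2$.

\begin{assumption}[Samples]\label{as:noise}
The symmetric matrices $H_{i,t}$ and the vectors $b_{i,t}$ are mutually independent, with laws that do not depend on $t$. Their means are $H_i$ and $b_i$, and
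\[
\E\|H_{i,t}-H_i\|^2\le\sigma_i^2,\qquad \E\|b_{i,t}-b_i\|^2\le\sigma_f^2 .
\]
\end{assumption}

We write $\bar\sigma^2=\frac1n\sum_i\sigma_i^2$, $\sigma_{\max}=\max_i\sigma_i$ and $S=\diag(\sigma_1,\dots,\sigma_n)$. With $s_{i,t}=H_{i,t}z_{i,t}-b_{i,t}$, the HIGP oracle \citep[Algorithm~1]{chen2023} is
\begin{equation}\label{eq:higp}
z_{t+1}=Wz_t-\gamma d_t,\qquad d_{t+1}=Wd_t+s_{t+1}-s_t,\qquad z_0=0,\quad d_0=s_0 .
\end{equation}
We measure its output by
\[
\Bias_t=\frac1{\sqrt n}\|\E z_t-\bz\|,\qquad \Var_t=\frac1n\E\|z_t-\E z_t\|^2,\qquad\text{where }\bz=\mathbf 1\otimes z^*.
\]

\begin{defi}
Fix $W,\mu,L,\ell,\sigma_f$ and $\sigma_1,\dots,\sigma_n$. An \emph{instance} is a choice of $q$, data and sampling laws that satisfies Assumptions~\ref{as:curv} and~\ref{as:noise}. A stepsize $\gamma>0$ is \emph{stable} if $\sup_t\E\|z_t\|^2<\infty$ on every instance.
\end{defi}

\section{The HIGP Oracle under Large Hessian Noise}

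\subsection{Main challenge}
When all agents have the same Hessian, the mean dynamics split along the eigenvectors of $W$. Noise in the $j$th mode then persists for about $1/(\nu_j+\gamma\mu)$ steps, which on most networks is far less than $1/\nu$ for most $j$. Heterogeneous Hessians couple the modes and can move noise from fast modes into slow ones. A Lyapunov function that weights each mode by its lifetime need not decrease, since its weight matrix does not commute with $H=\diag(H_1,\dots,H_n)$. In addition, \eqref{eq:higp} is a nonsymmetric second-order recursion, so monotonicity in $H$ is not apparent. We resolve both difficulties by working with the Frobenius norm of the covariance in suitable coordinates.

\subsection{The noise threshold}
\begin{defi}
For $a>0$, the \emph{collision matrix} and the \emph{collision number} are
\[
K(a)_{ij}=\int_0^\infty e^{-2at}\big([e^{-t\Lambda}]_{ij}\big)^2\,dt,\qquad \Gamma(a)=\lambda_{\max}\big(SK(a)S\big).
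\]
\end{defi}
Start two independent continuous-time random walks at $i$, each killed at rate $a$. Then $K(a)_{ij}$ is the expected time that they spend together at $j$.

\begin{theorem}\label{thm:threshold}
Let $0<\gamma\le1/(4L)$ and $\tau=\frac1{\gamma\mu}+\frac{\gamma L}{\nu^2}$.
\begin{itemize}
\item[(a)] If $\gamma^2\Gamma(\gamma\mu)\le1/16$, then $\gamma$ is stable. On every instance and for all $t$,
\begin{align}
\Bias_t&\lesssim\frac{\ell}{\mu\nu}\,e^{-ct/\tau},\label{eq:bias}\\
\Var_t&\lesssim\gamma^2\tau\Big[\frac{\bar\sigma^2\ell^2}{\mu^2}+\Big(1+\bar\sigma\sqrt{\gamma/\mu}\Big)\sigma_f^2\Big]+\frac{\sqrt n\,\tau^3\ell^2}{\mu^2\nu^2}\,e^{-ct/\tau}.\label{eq:var}
\end{align}
\item[(b)] If $\gamma^2\Gamma(\gamma\mu)\ge64$, then $\gamma$ is not stable. The second moment is unbounded on an instance with $q=1$, $H_i=\mu$ and $H_{i,t}\ge0$.
\end{itemize}
\end{theorem}

We call $W$ vertex-transitive if the permutations of the agents that preserve $W$ act transitively. For such networks the gap between the two constants can be closed.

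\begin{theorem}\label{thm:exact}
Let $W\succeq I/2$ be vertex-transitive, let $\sigma_i=\sigma$ for all $i$, and let $0<\gamma\le1/(6L)$. Then $\gamma$ is stable if and only if
\begin{equation}\label{eq:exact}
\frac{2\gamma^2\sigma^2}{n}\sum_{j=1}^n\frac{1}{(1-\lambda_j^2+\gamma\mu)\big((1+\lambda_j)^2-2\gamma\mu\big)}<1 .
\end{equation}
\end{theorem}

Neither $L$ nor $q$ appears in \eqref{eq:exact}. In this range of stepsizes, identical scalar Hessians are the worst case among all heterogeneous instances in all dimensions.

\subsection{Iteration complexity}
Define
\[
\tau_*=\kappa+\frac{\sqrt\kappa}{\nu}+\frac{\bar\sigma^2}{n\mu^2}+\frac{\sqrt{\Gamma(\nu)}}{\mu},\qquad
V_*=\frac{\bar\sigma^2\ell^2}{\mu^4}+\Big(1+\frac{\bar\sigma}{\mu}\Big)\frac{\sigma_f^2}{\mu^2}.
\]

\begin{theorem}\label{thm:rate}
\begin{itemize}
\item[(a)] The stepsize $\gamma=1/(16\mu\tau_*)$ is stable. For $\epsilon\in(0,1)$ and $N\ge C\tau_*\log(n\tau_*/\epsilon)$, it gives
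\[
\Bias_N\le\frac{\epsilon\ell}{\mu},\qquad \Var_N\lesssim\frac{V_*}{\tau_*}+\frac{\epsilon^2\ell^2}{\mu^2}.
\]
\item[(b)] For every stable $\gamma>0$, some instance has $\limsup_t\Bias_t^{1/t}\ge1-139/\tau_*$.
\end{itemize}
\end{theorem}

Our upper bound on the effect of the noise hardly depends on how the heterogeneity is corrected. We can therefore choose a stronger correction. The EXTRA recursion of \citet{shi2015}, driven by the same samples, is
\begin{equation}\label{eq:extra}
z_{t+1}=Wz_t-v_t-\gamma s_t,\qquad v_{t+1}=v_t+\tfrac12(z_t-Wz_t),\qquad z_0=v_0=0 .
\end{equation}
Each agent now sends one vector per iteration.

\begin{theorem}\label{thm:extra}
Theorem~\ref{thm:threshold}(a) holds for \eqref{eq:extra} with $\tau=\frac1{\gamma\mu}+\frac{\gamma L}{\nu}$. Theorem~\ref{thm:rate}(a) holds for \eqref{eq:extra} with $\tau_*$ replaced by
\[
\tau_*'=\kappa+\sqrt{\kappa/\nu}+\tau_\sigma,\qquad
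\tau_\sigma=\inf\{t>0:\Gamma(1/t)\le\mu^2t^2\}\le\frac{\bar\sigma^2}{n\mu^2}+\frac{3\sqrt{\Gamma(\nu)}}{\mu}.
\]
\end{theorem}

When $\kappa\le1/\nu$ and $\tau_\sigma\lesssim\sqrt{\kappa/\nu}$, we get $\tau_*'\asymp\sqrt{\kappa/\nu}$. This is the order of the noise-free communication lower bound of \citet{scaman2017} over networks with gap $\nu$. It is reached here with one sample and one gossip step per iteration.

\subsection{Consequences for hypergradient estimation}
Suppose that each agent evaluates its derivatives at its current point, and put $J_i=\nabla^2_{xy}g_i$. Algorithm~2 of \citet{chen2023} returns $u_i=\widehat{\nabla_xf_i}-\hat J_iz_{i,N}$. The hats denote unbiased samples, and $\hat J_i$ is independent of $z_{i,N}$. The next statement follows from Theorem~\ref{thm:rate}(a), this independence, and $\|z^*\|\le\ell/\mu$.

\begin{corollary}
Suppose that $\|J_i\|_2\le L$ and $\|\nabla_xf_i\|\le\ell$, and that their samples have variances at most $\sigma_{\max}^2$ and $\sigma_f^2$. With $\gamma$ and $N$ as in Theorem~\ref{thm:rate}(a),
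\[
\Big\|\frac1n\sum_i\big(\E u_i-\nabla_xf_i+J_iz^*\big)\Big\|\le\kappa\ell\epsilon,\qquad
\frac1n\sum_i\E\|u_i\|^2\lesssim\sigma_f^2+(L^2+\sigma_{\max}^2)\Big(\frac{\ell^2}{\mu^2}+V_*\Big).
\]
The same holds for \eqref{eq:extra} with $\tau_*'$ in place of $\tau_*$.
\end{corollary}

The second-moment bound does not involve the network or the dimensions.

\subsection{Proof sketch}
\subsubsection{The oracle as a damped oscillator}
After a change of variables, \eqref{eq:higp} is exactly the implicit midpoint rule for a damped oscillator. Its velocity is $z_t-\bz$, its mass is $M=(I+W)^2/4-\gamma H/2$, and its damping is $D=I-W^2+\gamma H$. The tracking variable supplies a spring. We pair the covariance equation with the covariance itself. The spring is antisymmetric and drops out, and what remains is at least $2\tr(DYMY)$, where $Y=\Cov(z)$. This expression is monotone in $D$ and in $M$ separately, so it can be bounded without any commutativity. Comparing it with the noise, which acts only on the blocks $Y_{ii}$, produces $\Gamma$.

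\subsubsection{Sharpness}
On a scalar instance we compute the covariance between any two modes. The spring can make it very small when the modes have very different lifetimes. However, the top eigenvector of $SK(a)S$ is nonnegative, so it defines a positive semidefinite diagonal matrix. For such a matrix, the pairs of modes with comparable lifetimes already carry a constant fraction of the collision number.

\section{Examples}
\subsection{Equal noise levels}
Let $\sigma_i=\sigma$ and $\varsigma=\sigma/\mu$. If $W$ is vertex-transitive, then $K(a)$ has nonnegative entries and constant row sums, so $\Gamma(a)=\frac{\sigma^2}{2n}\sum_j(\nu_j+a)^{-1}$. On a torus of side $m$ and fixed dimension with lazy nearest-neighbor weights, the mode with frequency vector $j$ has $\nu_j\asymp\|j\|^2/m^2$. Summing gives the following orders.
\begin{center}\small
\begin{tabular}{llll}
\toprule
Network & $1/\nu$ & $\Gamma(\nu)/\sigma^2$ & $\tau_*$\\
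\midrule
Ring & $n^2$ & $n$ & $\kappa+n^2\sqrt\kappa+\varsigma^2/n$\\
Two-dimensional torus & $n$ & $\log n$ & $\kappa+n\sqrt\kappa+\varsigma^2/n+\varsigma\sqrt{\log n}$\\
Three-dimensional torus & $n^{2/3}$ & $1$ & $\kappa+n^{2/3}\sqrt\kappa+\varsigma^2/n+\varsigma$\\
Transitive expander & $1$ & $1$ & $\kappa+\varsigma^2/n+\varsigma$\\
\bottomrule
\end{tabular}
\end{center}
On the ring, the collision term $\varsigma\sqrt n$ is at most $n^2+\varsigma^2/n$ and is absorbed. For $\kappa=O(1)$ and $\varsigma=n^{3/2}$ we get $\tau_*\asymp n^2$, while the original analysis certifies nothing below order $n^7$. On an expander, the collision term dominates the server term once $n>\varsigma$, and further agents bring no gain. For \eqref{eq:extra} on the ring, $\Gamma(a)\lesssim\sigma^2(1/(na)+a^{-1/2})$ gives $\tau'_*\lesssim\kappa+n\sqrt\kappa+\varsigma^2/n+\varsigma^{4/3}$.

\subsection{One noisy agent}
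Consider the ring with $a=\gamma\mu\in[n^{-2},1/(4\kappa)]$. If only agent~1 has Hessian noise, of level $\sigma$, then
\[
\Gamma(a)=\frac{\sigma^2}{n^2}\sum_{j,k}\frac1{\nu_j+\nu_k+2a}\asymp\sigma^2\log(1/a).
\]
Thus the largest tolerable value of $\gamma^2\sigma^2$ has order $1/\log(1/a)$. It has order $\sqrt a$ if all agents are noisy, and order $a$ for an isolated agent. The time that a single walk spends at its starting point is of order $a^{-1/2}$ in both ring examples, so it cannot tell them apart.

\section{Conclusion}
The tolerance of the HIGP oracle to Hessian noise is governed by the collisions of two random walks at the noisy agents, and this determines its best linear rate on each network. Our lower bounds concern the second moment of \eqref{eq:higp} with a constant stepsize. They do not apply to methods that average over many gossip steps before each update, and they do not locate the threshold for almost sure stability. Our upper bounds use linearity. Whether the same criterion holds for nonquadratic strongly convex problems is left open.

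\appendix
\section{Analysis}
Lemma~\ref{lem:gamma} collects facts about $\Gamma$. Lemmas~\ref{lem:osc}--\ref{lem:var} prove the upper bounds for \eqref{eq:higp} and \eqref{eq:extra} together, each with its own $\tau$. Lemma~\ref{lem:lower} gives the converse for \eqref{eq:higp}. The theorems are assembled at the end.

We use the Perron--Frobenius theorem for cones: if a linear map of a finite-dimensional space preserves a closed, pointed, convex cone with nonempty interior, then its spectral radius is an eigenvalue with an eigenvector in the cone.

Let $\phi_1=\mathbf 1/\sqrt n,\phi_2,\dots,\phi_n$ be orthonormal eigenvectors of $W$. For $x\in\R^n$ put $\hat X_{jk}=\phi_j\T\diag(x)\phi_k$. If $P=\sum_jp_j\phi_j\phi_j\T$, then
\begin{equation}\label{eq:hadamard}
\sum_{i,i'}x_ix_{i'}P_{ii'}^2=\tr\big(\diag(x)P\diag(x)P\big)=\sum_{j,k}\hat X_{jk}^2\,p_jp_k .
\end{equation}

\begin{lemma}\label{lem:gamma}
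We have $x\T K(a)x=\sum_{j,k}\hat X_{jk}^2/(\nu_j+\nu_k+2a)$. The function $\Gamma(a)$ is nonincreasing, $a\Gamma(a)$ is nondecreasing, and
\[
\frac{\bar\sigma^2}{2na}\le\Gamma(a)\le\frac{\bar\sigma^2}{2na}+3\Gamma(\nu).
\]
\end{lemma}
\begin{proof}
Apply \eqref{eq:hadamard} to $P=e^{-t(\Lambda+aI)}$ and integrate over $t$. Both monotonicity claims then hold term by term. For $x=Sy$ with $\|y\|=1$, the term $(j,k)=(1,1)$ equals $(\frac1n\sum_i\sigma_iy_i)^2/(2a)$, whose maximum is $\bar\sigma^2/(2na)$. Every other term has $\nu_j+\nu_k\ge\nu$, so $(\nu_j+\nu_k+2a)^{-1}\le3(\nu_j+\nu_k+2\nu)^{-1}$.
\end{proof}

Set $(A,B)=(2\Lambda,\Lambda)$ for \eqref{eq:higp} and $(A,B)=(\Lambda,(\Lambda/2)^{1/2})$ for \eqref{eq:extra}. Define
\[
M=I-\tfrac12(A+\gamma H)+\tfrac14B^2,\qquad D=A-B^2+\gamma H .
\]
Let $\mathcal V\subset\R^{nq}$ be the range of $B$, which consists of the vectors whose $n$ blocks sum to zero. When $M\succ0$, define on $\R^{nq}\times\mathcal V$ the maps
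\[
G=\begin{pmatrix}M^{-1/2}DM^{-1/2}&M^{-1/2}B\\-BM^{-1/2}&0\end{pmatrix},\quad
E=\begin{pmatrix}M^{-1/2}&0\end{pmatrix},\quad R=(I+\tfrac12G)^{-1},\quad T=(I-\tfrac12G)R.
\]
Since $G+G\T=2E\T DE\succeq0$, the inverse exists and $\|R\|_2,\|T\|_2\le1$. Finally put $e_t=z_t-\bz$, $\Delta_{i,t}=H_{i,t}-H_i$ and $\xi_{i,t}=\Delta_{i,t}z_{i,t}-(b_{i,t}-b_i)$. In this appendix, a bar on a sequence denotes the midpoint in time, as in $\bar e_t=(e_t+e_{t+1})/2$.

\begin{lemma}\label{lem:osc}
There are $r_t\in\mathcal V$, with $r_0=-\gamma B^\dagger(b-H\bz)$, such that
\begin{equation}\label{eq:mid}
M(e_{t+1}-e_t)=-D\bar e_t-B\bar r_t-\gamma\xi_t,\qquad r_{t+1}-r_t=B\bar e_t .
\end{equation}
If $M\succ0$, then $\psi_t=(M^{1/2}e_t,r_t)$ satisfies $e_t=E\psi_t$ and
\begin{equation}\label{eq:state}
\psi_{t+1}=T\psi_t-\gamma RE\T\xi_t .
\end{equation}
\end{lemma}
\begin{proof}
For \eqref{eq:higp} put $v_t=\gamma(d_t-s_t)-\Lambda z_t$. Then $v_0=0$ and
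\[
v_{t+1}=\gamma(Wd_t-s_t)-\Lambda(Wz_t-\gamma d_t)=v_t+\Lambda^2z_t .
\]
In both methods we therefore have $v_t=Bw_t$ with $w_t=B\sum_{t'<t}z_{t'}$, and $z_{t+1}=(I-A)z_t-Bw_t-\gamma s_t$. By \eqref{eq:system}, $b-H\bz\in\mathcal V$. Put $w^*=\gamma B^\dagger(b-H\bz)$. Since $A\bz=B\bz=0$,
\[
e_{t+1}-e_t=-(A+\gamma H)e_t-B(w_t-w^*)-\gamma\xi_t .
\]
Let $r_t=w_t-w^*+\frac12Be_t$, so that $r_{t+1}-r_t=B\bar e_t$. Substituting
\[
e_t=\bar e_t-\tfrac12(e_{t+1}-e_t),\qquad w_t-w^*=\bar r_t-B\bar e_t+\tfrac14B(e_{t+1}-e_t)
\]
gives \eqref{eq:mid}. In terms of $\psi_t$ it reads $\psi_{t+1}-\psi_t=-G\bar\psi_t-\gamma E\T\xi_t$, which is \eqref{eq:state}.
\end{proof}

In Lemmas~\ref{lem:mean}--\ref{lem:var} we assume $\gamma\le1/(4L)$. For \eqref{eq:higp} we then have $M\succeq I/8$ and $D\succeq\Lambda+\gamma\mu I$. For \eqref{eq:extra} we have $M\succeq I/2$ and $D\succeq\Lambda/2+\gamma\mu I$. In both cases
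\begin{equation}\label{eq:basic}
M\preceq I,\quad \gamma\mu I\preceq D\preceq\tfrac54I,\quad \|E\|_2^2\le8,\quad \|R^{-1}\|_2\le8,\quad \|\psi_0\|^2\le\frac{2n\ell^2}{\mu^2\nu^2}.
\end{equation}
The fourth bound uses $\|G\|_2\le10+\sqrt8$. The last uses $\|B^\dagger\|_2\le2/\nu$ and $\|b-H\bz\|\le2\sqrt n\,\kappa\ell$.

On symmetric matrices with the Frobenius inner product, define $\cA(X)=GX+XG\T$. Expanding the products shows that
\begin{equation}\label{eq:stein}
X-TXT\T=R\,\cA(X)R\T .
\end{equation}

\begin{lemma}\label{lem:mean}
We have $\|T^t\|_2\le2e^{-ct/\tau}$ and $\|\cA^{-1}\|_2\lesssim\tau$. In particular \eqref{eq:bias} holds.
\end{lemma}
\begin{proof}
Put $\chi=\|B^\dagger DB^\dagger\|_2$. For \eqref{eq:higp}, $\chi\le2/\nu+\gamma L/\nu^2$, and $2/\nu\le\tau$ by the AM--GM inequality. For \eqref{eq:extra}, $\chi\le1+2\gamma L/\nu$. Hence $\chi\le2\tau$ in both cases, and $\|B^\dagger\|_2^2\le\chi/(\gamma\mu)\le2\tau^2$.

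Run \eqref{eq:mid} with $\xi_t=0$ from an arbitrary state with $\|\psi_0\|=1$. Then $\|\psi_{t+1}\|^2-\|\psi_t\|^2=-2\bar e_t\T D\bar e_t$, so
\[
\sum_t\bar e_t\T D\bar e_t\le\tfrac12,\qquad \sum_t\|\bar e_t\|^2\le\tfrac12\tau .
\]
Let $\beta_t=e_t\T MB^\dagger r_t$, and note that $|\beta_t|\le\|B^\dagger\|_2/2\le\tau$. The product rule at midpoints and \eqref{eq:mid} give
\[
\beta_{t+1}-\beta_t=-\bar e_t\T DB^\dagger\bar r_t-\|\bar r_t\|^2+\bar e_t\T MB^\dagger B\bar e_t
\le-\tfrac12\|\bar r_t\|^2+\tfrac12\chi\,\bar e_t\T D\bar e_t+\|\bar e_t\|^2 .
\]
Summing yields $\sum_t\|\bar r_t\|^2\lesssim\tau$. Since $\psi_t=R^{-1}\bar\psi_t$, we get $\sum_t\|\psi_t\|^2\lesssim\tau$. The norms $\|\psi_t\|$ do not increase, so $(t+1)\|T^t\|_2^2\lesssim\tau$. Thus $\|T^{t_0}\|_2\le1/2$ for some $t_0\lesssim\tau$, which gives the first claim.

By \eqref{eq:stein}, $\cA^{-1}(X)=\sum_tT^tRXR\T(T^t)\T$, which gives the second claim. Finally, $z_t$ depends only on samples drawn before time $t$, so $\xi_t$ has conditional mean zero. For the actual iterates we therefore have $\E e_t=ET^t\psi_0$, and \eqref{eq:bias} follows from \eqref{eq:basic}.
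\end{proof}

We now turn to the noise. For symmetric $Y\in\R^{nq\times nq}$ put $\|Y\|_\sigma^2=\sum_i\sigma_i^2\|Y_{ii}\|^2$. The \emph{load} of an instance is the least $\theta$ such that
\begin{equation}\label{eq:load}
\gamma^2\|Y\|_\sigma^2\le\theta\cdot2\tr(DYMY)\qquad\text{for all symmetric }Y.
\end{equation}
We will use repeatedly that $\tr(PYP'Y)\ge0$ whenever $P,P'\succeq0$.

\begin{lemma}\label{lem:load}
Every instance has $\theta\le8\gamma^2\Gamma(\gamma\mu)$.
\end{lemma}
\begin{proof}
Let $a=\gamma\mu$ and $\cS(Y)=(\Lambda+aI)Y+Y(\Lambda+aI)$. The lower bounds on $M$ and $D$ give $2\tr(DYMY)\ge\frac18\ip{Y}{\cS Y}$. The operator $\cS$ is positive definite, and $\cS^{-1}(U)=\int_0^\infty e^{-2at}e^{-t\Lambda}Ue^{-t\Lambda}dt$. For $U=\diag(\sigma_i^2Y_{ii})$,
\[
\ip{U}{\cS^{-1}U}=\sum_{i,j}\sigma_i\sigma_jK(a)_{ij}\ip{\sigma_iY_{ii}}{\sigma_jY_{jj}}\le\Gamma(a)\|Y\|_\sigma^2 .
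\]
By Cauchy--Schwarz, $\|Y\|_\sigma^4=\ip UY^2\le\Gamma(a)\|Y\|_\sigma^2\ip{Y}{\cS Y}$, and the claim follows.
\end{proof}

Define the linear maps
\[
\cN_0(Y)=\diag\big(\E[\Delta_{i,t}Y_{ii}\Delta_{i,t}]\big),\quad
\cN(X)=\gamma^2E\T\cN_0(EXE\T)E,\quad
\cL(X)=TXT\T+R\,\cN(X)R\T .
\]
All three preserve positive semidefiniteness. Let $X_t=\Cov(\psi_t)$, $Y_t=EX_tE\T=\Cov(z_t)$ and $Q_b=\diag(\Cov(b_{i,t}))$. By Assumption~\ref{as:noise},
\[
\Cov(\xi_t)=\cN_0(Y_t)+Q_t,\qquad\text{where }Q_t=\cN_0\big(\E z_t(\E z_t)\T\big)+Q_b .
\]
So \eqref{eq:state} gives $X_0=0$ and
\begin{equation}\label{eq:cov}
X_{t+1}=TX_tT\T+\gamma^2RE\T\Cov(\xi_t)ER\T=\cL(X_t)+\gamma^2RE\T Q_tER\T .
\end{equation}
Define a seminorm by $|X|^2=\ip{X}{\cA X}=2\|D^{1/2}EX\|^2$. The matrix $E\T ME$ is an orthogonal projection. With $Y=EXE\T$ we therefore have
\begin{equation}\label{eq:semi}
|X|^2\ge2\|D^{1/2}EXE\T M^{1/2}\|^2=2\tr(DYMY).
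\end{equation}
Let also $Y'=EX'E\T$. Using $\|\Delta Y_{ii}\Delta\|\le\|\Delta\|^2\|Y_{ii}\|$, then \eqref{eq:load} and \eqref{eq:semi}, we obtain
\begin{equation}\label{eq:relative}
|\ip{X'}{\cN X}|\le\gamma^2\|Y'\|_\sigma\|Y\|_\sigma\le\theta\,|X'|\,|X| .
\end{equation}

\begin{lemma}\label{lem:stable}
If $\theta<1$, then $\cL$ has spectral radius less than $1$, and $\sup_t\E\|z_t\|^2<\infty$. If $\theta\le1/2$, then $\|\cL^tX\|\lesssim\tau e^{-ct/\tau}\|X\|$ for all $X\succeq0$.
\end{lemma}
\begin{proof}
Let $h\in[0,1]$, $\alpha=\|\cA^{-1}\|_2$ and $U=(\cA-h\cN)X$. Pairing with $X$ and using \eqref{eq:relative} gives $(1-\theta)|X|^2\le\|X\|\|U\|$. Let $X'=(\cA^*)^{-1}X$. Then $\|X'\|\le\alpha\|X\|$ and $|X'|^2=\ip{X'}{X}\le\alpha\|X\|^2$. Hence
\[
\|X\|^2=\ip{X'}{U+h\cN X}\le\alpha\|X\|\|U\|+\|X\|\Big(\frac{\alpha\|X\|\|U\|}{1-\theta}\Big)^{1/2}.
\]
By the AM--GM inequality, $\|X\|\le3\alpha\|U\|/(1-\theta)$. So $\cA-h\cN$ is invertible, and its inverse has norm at most $3\alpha/(1-\theta)$.

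Let $\cL_h$ be $\cL$ with $\cN$ replaced by $h\cN$. By \eqref{eq:stein}, $(I-\cL_h)X=R[(\cA-h\cN)X]R\T$, so $1$ is never an eigenvalue of $\cL_h$. The spectral radius of $\cL_h$ is an eigenvalue by Perron--Frobenius. It is continuous in $h$ and less than $1$ at $h=0$. It is therefore less than $1$ at $h=1$. Since $\E z_t$ and $Q_t$ are bounded, \eqref{eq:cov} shows that the second moments are bounded.

If $\theta\le1/2$, then $\|(I-\cL)^{-1}\|_2\le C\tau$ for some $C\ge1$, by Lemma~\ref{lem:mean} and \eqref{eq:basic}. Put $\zeta=1-1/(2C\tau)$. For every $\zeta'\in[\zeta,1]$, a Neumann series gives $\|(\zeta'I-\cL)^{-1}\|_2\le2C\tau$. So the spectral radius is less than $\zeta$. For $X\succeq0$,
\[
0\preceq\zeta^{-t-1}\cL^tX\preceq\sum_{t'\ge0}\zeta^{-t'-1}\cL^{t'}X=(\zeta I-\cL)^{-1}X .
\]
The Frobenius norm is monotone on positive semidefinite matrices, and the last claim follows.
\end{proof}

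\begin{lemma}\label{lem:var}
If $\theta\le1/2$, then \eqref{eq:var} holds.
\end{lemma}
\begin{proof}
Taking in \eqref{eq:load} a rank-one $Y$ supported in one diagonal block shows that $\gamma^2\sigma_{\max}^2\lesssim1$. Put $Q=2\cN_0(\bz(\bz)\T)+Q_b$. Then $Q_t\preceq Q+2\cN_0(\E e_t(\E e_t)\T)$. By \eqref{eq:cov}, $X_t\preceq X_\infty+X_t'$, where
\[
X_\infty=\sum_{t\ge0}\cL^t\big(\gamma^2RE\T QER\T\big),\qquad
X_t'=2\gamma^2\sum_{t'<t}\cL^{t-1-t'}\Big(RE\T\cN_0\big(\E e_{t'}(\E e_{t'})\T\big)ER\T\Big).
\]
Lemmas~\ref{lem:mean} and~\ref{lem:stable} give $\|X_t'\|\lesssim t\tau e^{-ct/\tau}\|\psi_0\|^2$. After decreasing $c$, this is $\lesssim\tau^2e^{-ct/\tau}\|\psi_0\|^2$.

The stationary part solves $(\cA-\cN)X_\infty=\gamma^2E\T QE$. Put $Y_\infty=EX_\infty E\T$ and pair with $X_\infty$:
\[
\tfrac12|X_\infty|^2\le\gamma^2\ip{Y_\infty}{Q}\le\gamma^2\sqrt n\big(2\bar\sigma\|z^*\|^2\|Y_\infty\|_\sigma+\sigma_f^2\|Y_\infty\|\big).
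\]
By \eqref{eq:load} and \eqref{eq:semi}, $\gamma\|Y_\infty\|_\sigma\le|X_\infty|$ and $\sqrt{\gamma\mu}\,\|Y_\infty\|\le2|X_\infty|$. Hence
\[
\|Y_\infty\|_\sigma\le4\sqrt n\big(\bar\sigma\|z^*\|^2+\sqrt{\gamma/\mu}\,\sigma_f^2\big).
\]
Next, $\tr\cN_0(Y_t)\le\sum_i\sigma_i^2\|(Y_t)_{ii}\|\le\sqrt n\,\bar\sigma\|Y_t\|_\sigma$, and $\|Y_t\|_\sigma\le\|Y_\infty\|_\sigma+8\sigma_{\max}\|X_t'\|$. Also $\tr Q_t\le2n\bar\sigma^2\|z^*\|^2+2\sigma_{\max}^2\|\E e_t\|^2+n\sigma_f^2$. Together these give
\[
\gamma^2\tr\Cov(\xi_t)\lesssim n\gamma^2\big[\bar\sigma^2\|z^*\|^2+(1+\bar\sigma\sqrt{\gamma/\mu})\sigma_f^2\big]+\sqrt n\,\tau^2e^{-ct/\tau}\|\psi_0\|^2 .
\]
The first form of \eqref{eq:cov} gives $n\Var_t\le64\gamma^2\sum_{t'<t}\|T^{t-1-t'}\|_2^2\tr\Cov(\xi_{t'})$. Now \eqref{eq:var} follows from Lemma~\ref{lem:mean} and \eqref{eq:basic}.
\end{proof}

For the converse we consider \eqref{eq:higp} only. When $H=\mu I$, the eigenvalues of $D$ and $M$ are
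\[
\delta_j=1-\lambda_j^2+\gamma\mu,\qquad m_j=\tfrac14(1+\lambda_j)^2-\tfrac12\gamma\mu .
\]

\begin{lemma}\label{lem:lower}
Let $0<2\gamma\mu<(1+\lambda_n)^2$. Consider the instance with $q=1$ and $b_{i,t}=\ell$, in which $H_{i,t}$ equals $\mu+\sigma_i^2/\mu$ with probability $\mu^2/(\mu^2+\sigma_i^2)$ and $0$ otherwise. If $\sup_t\E\|z_t\|^2<\infty$, then $\gamma^2\Gamma(\gamma\mu)<64$. If also $\sigma_i=\sigma$ for all $i$, then \eqref{eq:exact} holds.
\end{lemma}
\begin{proof}
\emph{Step 1: a renewal inequality.} The samples have mean $\mu$ and variance $\sigma_i^2$, and all $m_j\in(0,1]$. In the eigenbasis of $W$, the map $G$ splits into blocks
\[
G_1=(\alpha_1),\qquad G_j=\begin{pmatrix}\alpha_j&\omega_j\\-\omega_j&0\end{pmatrix}\ \ (j\ge2),\qquad \alpha_j=\frac{\delta_j}{m_j},\quad\omega_j=\frac{\nu_j}{\sqrt{m_j}} .
\]
Their eigenvalues have positive real parts. So $T$ has spectral radius less than $1$, and $\E z_{i,t}\to\ell/\mu$. Write $P_t=ET^tRE\T=\sum_jp_{j,t}\phi_j\phi_j\T$ and $\tilde K_{ii'}=\sum_t(P_t)_{ii'}^2$. The variables $\xi_{i,t}$ are uncorrelated, so \eqref{eq:state} gives
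\[
\E z_{i,t}^2=(\E z_{i,t})^2+\gamma^2\sum_{t'<t}\sum_{i'}(P_{t'})_{ii'}^2\,\sigma_{i'}^2\,\E z_{i',t-1-t'}^2 .
\]
Let $\eta_i=\liminf_t\E z_{i,t}^2$, which is finite. Fatou's lemma gives $\eta\ge(\ell/\mu)^2\mathbf 1+\gamma^2\tilde KS^2\eta$ entrywise. The nonnegative matrix $\gamma^2\tilde KS^2$ thus maps the positive vector $\eta$ strictly below itself, so its spectral radius is less than $1$. Equivalently,
\begin{equation}\label{eq:necessary}
\gamma^2\lambda_{\max}(S\tilde KS)<1 .
\end{equation}

\emph{Step 2: the covariance of two modes.} By \eqref{eq:hadamard}, $x\T\tilde Kx=\sum_{j,k}\hat X_{jk}^2\,\pi_{jk}$ with $\pi_{jk}=\sum_tp_{j,t}p_{k,t}$. The computation behind \eqref{eq:stein}, applied to the blocks $j$ and $k$, shows that $\pi_{jk}=Z_{11}/(m_jm_k)$. Here $Z$ is the matrix for which $G_jZ+ZG_k\T$ has entry $1$ in position $(1,1)$ and zeros elsewhere. For $j,k\ge2$ the equations are
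\begin{align*}
(\alpha_j+\alpha_k)Z_{11}+\omega_kZ_{12}+\omega_jZ_{21}&=1,& \alpha_jZ_{12}+\omega_jZ_{22}&=\omega_kZ_{11},\\
\omega_jZ_{12}+\omega_kZ_{21}&=0,& \alpha_kZ_{21}+\omega_kZ_{22}&=\omega_jZ_{11}.
\end{align*}
Write $Z_{12}=\omega_ky$ and $Z_{21}=-\omega_jy$. Eliminating $Z_{22}$ gives $(\alpha_j\omega_k^2+\alpha_k\omega_j^2)y=(\omega_k^2-\omega_j^2)Z_{11}$. Therefore
\begin{equation}\label{eq:pi}
\frac1{\pi_{jk}}=\delta_jm_k+\delta_km_j+m_jm_k\frac{(\omega_j^2-\omega_k^2)^2}{\alpha_j\omega_k^2+\alpha_k\omega_j^2}.
\end{equation}
If $j=1<k$, only the two equations in the first row remain, with $\omega_1=0$, and they give the same formula. For $j=k=1$ the formula holds with the fraction read as $0$. In particular all $\pi_{jk}$ are positive, and $\pi_{jj}=1/(2\delta_jm_j)$. If $\sigma_i=\sigma$, then testing \eqref{eq:necessary} on $\mathbf 1/\sqrt n$ gives $\frac{\gamma^2\sigma^2}{n}\sum_j\pi_{jj}<1$. This is \eqref{eq:exact}.

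\emph{Step 3: comparison with collisions.} Put $a_j=\nu_j+\gamma\mu$, so that $a_j\le\delta_j\le2a_j$ and $\alpha_j\ge a_j$. For $u\in\mathbb Z$ let $I_u=\{j:2^u\le a_j<2^{u+1}\}$. The last term of \eqref{eq:pi} is at most $\max(\nu_j,\nu_k)^2/\min(a_j,a_k)$. Hence $1/\pi_{jk}\le8\cdot2^u+4\cdot2^u$ for $j,k\in I_u$. Let $\hat X^{uu'}$ be the submatrix of $\hat X$ on $I_u\times I_{u'}$, and put $y_u=2^{-u/2}\|\hat X^{uu}\|$. Then
\[
x\T\tilde Kx\ge\frac1{12}\sum_uy_u^2 .
\]
Now suppose that $x\ge0$ entrywise. Then $\hat X\succeq0$, so $\hat X^{uu'}=F_u\T F_{u'}$ for some matrices $F_u$. It follows that
\[
\|\hat X^{uu'}\|^2=\ip{F_uF_u\T}{F_{u'}F_{u'}\T}\le\|\hat X^{uu}\|\|\hat X^{u'u'}\| .
\]
By Lemma~\ref{lem:gamma} and $y_uy_{u'}\le(y_u^2+y_{u'}^2)/2$,
\[
x\T K(\gamma\mu)x\le\sum_{u,u'}\frac{y_uy_{u'}}{2^{(u-u')/2}+2^{(u'-u)/2}}\le\Big(\frac12+\frac2{\sqrt2-1}\Big)\sum_uy_u^2\le64\,x\T\tilde Kx .
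\]
The matrix $SK(\gamma\mu)S$ has nonnegative entries, so it has a nonnegative unit top eigenvector. Taking $x$ to be $S$ times this vector gives $\Gamma(\gamma\mu)\le64\lambda_{\max}(S\tilde KS)$. We conclude by \eqref{eq:necessary}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Under the hypothesis of (a), Lemma~\ref{lem:load} gives $\theta\le1/2$ on every instance. Lemmas~\ref{lem:mean}, \ref{lem:stable} and~\ref{lem:var} then prove (a). Part (b) follows from Lemma~\ref{lem:lower}, since $2\gamma\mu\le1/2<(1+\lambda_n)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Necessity is Lemma~\ref{lem:lower}. By Lemma~\ref{lem:stable}, it remains to show that the load of every instance is at most the left side of \eqref{eq:exact}. Put
\[
P=M+\tfrac12D=I-\tfrac14\Lambda^2,\qquad V=M-\tfrac12D=\tfrac14(I+W)(3W-I)-\gamma H .
\]
Then $2\tr(DYMY)=\tr(PYPY)-\tr(VYVY)$, and $P$ does not depend on $H$. Let a subscript $\mu$ denote the value at $H=\mu I$. We have $V_\mu-V\succeq0$ and $V_\mu+V\succeq(\frac38-2\gamma L)I\succeq0$. Hence
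\[
\tr(V_\mu YV_\mu Y)-\tr(VYVY)=\tr\big((V_\mu+V)Y(V_\mu-V)Y\big)\ge0 .
\]
So $2\tr(DYMY)\ge\ip{Y}{\cS_\mu Y}$, where $\cS_\mu(Y)=D_\mu YM_\mu+M_\mu YD_\mu$.

In the eigenbasis of $W$, the operator $\cS_\mu^{-1}$ multiplies the $(j,k)$ block by
\[
\frac1{\delta_jm_k+\delta_km_j}\le\frac1{2\sqrt{\delta_jm_j\delta_km_k}}\le\frac14\Big(\frac1{\delta_jm_j}+\frac1{\delta_km_k}\Big).
\]
Let $U=\diag(Y_{ii})$. By transitivity, every function of $W$ has constant diagonal. Therefore
\[
\ip{U}{\cS_\mu^{-1}U}\le\tfrac12\tr\big((D_\mu M_\mu)^{-1}U^2\big)=\Big(\frac1{2n}\sum_j\frac1{\delta_jm_j}\Big)\|U\|^2 .
\]
By Cauchy--Schwarz, $\|U\|^4=\ip UY^2\le\ip{U}{\cS_\mu^{-1}U}\ip{Y}{\cS_\mu Y}$. Since $\|Y\|_\sigma=\sigma\|U\|$, we get $\theta\le\frac{\gamma^2\sigma^2}{2n}\sum_j(\delta_jm_j)^{-1}$. This is the left side of \eqref{eq:exact}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
(a) Put $a=\gamma\mu=1/(16\tau_*)$. Then $\gamma L\le1/4$ and $\tau=1/a+a\kappa/\nu^2\le17\tau_*$. By Lemma~\ref{lem:gamma},
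\[
\gamma^2\Gamma(a)\le\frac{a\bar\sigma^2}{2n\mu^2}+\frac{3a^2\Gamma(\nu)}{\mu^2}\le\frac1{32}+\frac3{256}\le\frac1{16}.
\]
Apply Theorem~\ref{thm:threshold}(a), using $1/\nu\le\tau_*$, $\gamma\le1/\mu$ and $\gamma^2\tau\lesssim1/(\mu^2\tau_*)$.

(b) Let $\varrho$ be the largest value of $\limsup_t\Bias_t^{1/t}$ over the following finitely many noise-free scalar instances: all $H_i$ equal the same $h\in\{\mu,L\}$, and $b=\ell\phi_j$ for some $j$. We may assume $\varrho<1$. Put $a_0=1-\varrho$. The choice $j=1$, $h=\mu$ gives $a_0\le\gamma\mu$.

For $j\ge2$ we have $z^*=0$ and $z_t=\gamma\ell\,\frac{\zeta_+^t-\zeta_-^t}{\zeta_+-\zeta_-}\,\phi_j$, where $\zeta_\pm$ are the roots of
\[
(\zeta-\lambda_j)^2+\gamma h(\zeta-1).
\]
This polynomial is negative at $\lambda_j$ and positive at $1$. So $\zeta_-<\lambda_j<\zeta_+<1$, and $\varrho\ge\max(|\zeta_-|,\zeta_+)$.

Take $h=L$ and $j=2$. Then $\gamma L(1-\zeta_+)=(\zeta_+-\lambda_2)^2\le\nu^2$, so $a_0\le\nu^2/(\gamma L)$. Multiplying this by $a_0\le\gamma\mu$ gives $a_0\le\nu/\sqrt\kappa$.

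Take $h=L$ and $j=n$. Since $\zeta_->-1$, the polynomial is positive at $-1$, that is, $2\gamma L<(1+\lambda_n)^2$. This gives $a_0\le2/\kappa$. It also allows us to apply Lemma~\ref{lem:lower}, which yields $(\gamma\mu)^2\Gamma(\gamma\mu)<64\mu^2$. As $a_0\le\min(\gamma\mu,\nu)$, Lemma~\ref{lem:gamma} gives
\[
\max\Big\{\frac{a_0\bar\sigma^2}{2n},\ a_0^2\Gamma(\nu)\Big\}\le a_0^2\Gamma(a_0)<64\mu^2 .
\]
Adding the four bounds, we obtain $a_0\tau_*\le2+1+128+8=139$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:extra}]
Lemmas~\ref{lem:osc}--\ref{lem:var} cover \eqref{eq:extra}, which proves the first claim. By Lemma~\ref{lem:gamma}, $t^{-2}\Gamma(1/t)$ is nonincreasing in $t$. It is at most $\mu^2/2+\mu^2/3$ once $t>\bar\sigma^2/(n\mu^2)+3\sqrt{\Gamma(\nu)}/\mu$. This proves the bound on $\tau_\sigma$. Since $\tau_*'>\tau_\sigma$, we also have $\Gamma(1/\tau_*')\le(\mu\tau_*')^2$.

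Put $a=\gamma\mu=1/(16\tau_*')$. As $a\Gamma(a)$ is nondecreasing,
\[
\gamma^2\Gamma(a)\le\frac{a}{\mu^2}\cdot\frac{\Gamma(1/\tau_*')}{\tau_*'}\le\frac1{16}.
\]
Moreover $\gamma L\le1/4$, $\tau=1/a+a\kappa/\nu\le17\tau_*'$ and $1/\nu\le(\tau_*')^2$. The second claim now follows from the first.
\end{proof}

\section{Discussion}\label{sec:discussion}
We explain the entry for \citet{chen2023} in Table~1. They state their admissible stepsizes implicitly, as an interval, which suffices for their dependence on $\epsilon$. Let $\tilde\sigma^2=\sigma^2+L^2$. The proof of their Lemma~B.6 requires $\gamma\mu<(1-\lambda_2^2)/2$ and the positivity of a function $\varphi_1(\gamma)$. Its constants satisfy $C_1\ge9\sigma^2$ and $C_2\ge12\tilde\sigma^2$. Positivity forces
\[
\frac{C_2\gamma^2}{\nu^2}\lesssim\nu^2\qquad\text{and}\qquad\frac{C_1\tilde\sigma^2\gamma^3}{\mu\nu^2}\lesssim\gamma\mu\nu^2 .
\]
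Hence $\gamma\lesssim\nu^2/\tilde\sigma$ and $\gamma\sigma\tilde\sigma\lesssim\mu\nu^2$. Their contraction factor is $1-\Theta(\gamma\mu)$. The number of iterations that their argument certifies per factor $\log(1/\epsilon)$ is therefore at least of order $(\kappa+\varsigma)(1+\varsigma)/\nu^2$. Theorem~\ref{thm:rate} reaches $\tau_*$ with the same algorithm and a different stepsize.

\end{document}
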